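# A Short Proof of the Optimal Static Denial-of-Service Attack Energy Allocation over an SINR-Based Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an energy-limited attacker who jams the link from a sensor to a remote estimator over a finite horizon, using one power level and a schedule fixed in advance. Packets may be lost even when no attack is launched. Assuming that the budget allows at least one attack and no more attacks than there are time slots, Qin, Li, Shi and Kang gave sufficient conditions under which it is optimal to attack as often as possible. The attacks then go at the end of the horizon for the terminal error, and in the middle for the average error. We give a short, self-contained proof of both theorems. Monotonicity reduces the choice of power to a single comparison, and a count of sliding windows determines the schedule. For the terminal error our conditions are the original ones. For the average error only one of the three original requirements is needed.

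*Index Terms:* Cyber-physical systems, DoS attack, energy constraint, remote state estimation.

## I. Introduction

Many cyber-physical systems send their state estimates over wireless links and are therefore exposed to Denial-of-Service (DoS) attacks. Jamming lowers the signal-to-interference-plus-noise ratio (SINR) at the receiver and makes packet losses more likely. An attacker with finite energy must decide when to jam, and whether to jam often at low power or rarely at high power.

Zhang et al. [1] studied the timing question for a link that is perfect when not attacked. The choice of power for such a link was treated in [2], [3]. Qin et al. [4] solved the timing question for a lossy link. Building on this, Qin, Li, Shi and Kang [5] found the optimal constant power in closed form, under sufficient conditions, for the terminal error (their Theorem 1) and the average error (their Theorem 2). These two theorems are the main conclusions of [5] and are the subject of this paper. We use the numbering of the arXiv version of [5], and we describe [1]–[4] as they are reported there.

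The average error is the hard case. The proof in [5] quotes from [4] that a centered block of attacks is optimal. It then derives six formulas for certain cumulative probabilities and determines the signs of eleven differences of them, in order to show that each additional attack is profitable. Banerjee and Ulukus [6] later proved a special case of the centering result, for the mean age of information under perfect jamming. They write the age as a sum of products over time intervals and shift blocks of attacks one slot at a time. We use the same kind of representation, but we do not move any attacks.

The contributions of this paper are as follows.

1. We show that one comparison suffices for the choice of power: the largest possible number of attacks, at the lowest power, against one attack fewer at the highest power (Lemma 2). No analysis of intermediate attack numbers is needed.
2. We prove the centering result of [4] by a direct count, valid for each window length separately (Lemma 4).
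3. We deduce Theorem 1 of [5] under its original conditions, and Theorem 2 of [5] under a strictly weaker condition. No result of [1]–[6] is used in the proofs.

Section II sets up the problem and makes the reduction. Sections III and IV treat the terminal and average errors, and Section V concludes. The Appendix, which the theorems do not need, recovers the step-by-step monotonicity of the average error proved in [5]. The dynamic attack problems of [5] are not considered.

*Notations:* $\mathrm{Tr}$ is the trace, $'$ is transposition, and $h^l$ is the $l$-fold iterate of $h$. We write $z_+=\max\{z,0\}$ and $0^0=1$. Intervals of time slots consist of integers. A *window* of length $l$ is a set of $l$ consecutive slots in $[1,T]$.

## II. Problem Setup

### A. System Model

The model is that of [5]. A sensor observes the process
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
where the noises are uncorrelated, zero-mean and Gaussian, with covariances $Q\ge0$ and $R>0$. The pair $(A,C)$ is detectable and $(A,\sqrt Q)$ is controllable. The sensor runs a steady-state Kalman filter with error covariance $\overline P$ and transmits its estimate in each slot $k=1,\dots,T$. With $h(X)=AXA'+Q$, the remote error covariance satisfies $P_0=\overline P$ and
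$$P_k=\begin{cases}\overline P,&\text{if packet $k$ arrives},\\ h(P_{k-1}),&\text{if it is lost}.\end{cases}$$

Losses are independent. Under attack power $\delta_k$, packet $k$ is lost with probability $q_k=q(\delta_k)$, where
$$q(\delta)=1-\Big[1-\mathcal Q\big(\sqrt{2\rho(\delta)}\big)\Big]^L,\qquad \rho(\delta)=\frac{\delta^sG^s}{\delta G^a+\sigma^2}.$$
Here $\mathcal Q$ is the standard Gaussian tail, $L$ the packet length, $\delta^s$ the sensor power, $G^s,G^a$ the channel gains, and $\sigma^2$ the noise power. We use only the fact that $q$ is increasing.

The *terminal error* is $J^T=\mathbb E[P_T]$, and the *average error* is $J^A=\frac1T\sum_{k=1}^T\mathbb E[P_k]$. Let $J^e$ denote either one. An energy budget $\Delta$ and power limits $0<\underline\delta\le\overline\delta$ are given.

**Problem 1.** Maximize $\mathrm{Tr}\,J^e$ over $\delta^a\in[\underline\delta,\overline\delta]$ and $(\delta_1,\dots,\delta_T)\in\{0,\delta^a\}^T$, subject to $\sum_k\delta_k\le\Delta$.

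An allocation is *optimal* if it attains this maximum. Put
$$N=\lfloor\Delta/\underline\delta\rfloor,\qquad \underline n=\lfloor\Delta/\overline\delta\rfloor,\qquad \delta_*=\min\{\overline\delta,\Delta/N\}.$$
We assume throughout that $1\le N\le T$. This is implicit in [5], where $N$ is written $\overline n$ and the optimal allocation contains $N$ attacks.

The power $\delta_*$ is the one named in both theorems of [5]. If $\underline n=N$, it equals $\overline\delta$. If $\underline n<N$, it equals $\Delta/N$, the largest power that permits $N$ attacks. Finally, let
$$\alpha=q(0),\qquad \underline\beta=q(\underline\delta),\qquad \beta_*=q(\delta_*),\qquad \overline\beta=q(\overline\delta),$$
so that $0\le\alpha<\underline\beta\le\beta_*\le\overline\beta$.

### B. Reduction to a Single Comparison

Define
$$c_l=\mathrm{Tr}\big[h^l(\overline P)-h^{l-1}(\overline P)\big],\qquad W_l=\sum_{I}\ \prod_{k\in I}q_k ,$$
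where $I$ runs over the windows of length $l$. We call $\prod_{k\in I}q_k$ the *weight* of $I$.

**Lemma 1.** Every $c_l$ is nonnegative, and
$$\mathrm{Tr}\,J^T=\mathrm{Tr}\,\overline P+\sum_{l=1}^Tc_l\,q_{T-l+1}\cdots q_T,\qquad 
\mathrm{Tr}\,J^A=\mathrm{Tr}\,\overline P+\frac1T\sum_{l=1}^Tc_lW_l. \tag{1}$$

*Proof.* The Kalman measurement update obtains $\overline P$ from $h(\overline P)$ by subtracting a positive semidefinite matrix. Hence
$$h^l(\overline P)-h^{l-1}(\overline P)=A^{l-1}\big[h(\overline P)-\overline P\big](A')^{l-1}\ge0 .$$
Let $\tau_k\in[0,k]$ be the length of the run of losses ending at slot $k$. Then $P_k=h^{\tau_k}(\overline P)$, so $\mathrm{Tr}\,P_k=\mathrm{Tr}\,\overline P+\sum_{l=1}^{\tau_k}c_l$. Since $Pr(\tau_k\ge l)=q_{k-l+1}\cdots q_k$ for $l\le k$, taking expectations gives (1). ∎

For $0\le n\le T$ and $\beta\in[\alpha,1]$, let $M^e(n,\beta)$ be the largest value of $\mathrm{Tr}\,J^e$ when $n$ slots are jammed, with $q_k=\beta$ in those slots and $q_k=\alpha$ in the others. The energy constraint plays no role in this definition.

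**Lemma 2.** If
$$M^e(N-1,\overline\beta)\le M^e(N,\underline\beta), \tag{2}$$
then the optimal value of Problem 1 is $M^e(N,\beta_*)$, and it is attained by $N$ attacks of power $\delta_*$.

*Proof.* By Lemma 1, $\mathrm{Tr}\,J^e$ is nondecreasing in each $q_k$. Thus $M^e$ is nondecreasing in both arguments.

A feasible allocation has at most $N$ attacks. If it has exactly $N$, its power is at most $\delta_*$, so its value is at most $M^e(N,\beta_*)$. If it has fewer, its value is at most
$$M^e(N-1,\overline\beta)\le M^e(N,\underline\beta)\le M^e(N,\beta_*).$$
Conversely, jamming any $N$ slots with power $\delta_*$ is feasible. ∎

The allocation with $N-1$ attacks of power $\overline\delta$ may exceed the budget. This does not matter, since it serves only as an upper bound.

## III. Optimal Static Attack for the Terminal Error

### A. Optimal Attack Schedule

**Lemma 3.** For $0\le n\le T$ and $\beta\in[\alpha,1]$, jamming the last $n$ slots attains
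$$M^T(n,\beta)=\mathrm{Tr}\,\overline P+\sum_{l=1}^Tc_l\,\beta^{\min\{l,n\}}\alpha^{(l-n)_+}. \tag{3}$$

*Proof.* The last $l$ slots contain at most $\min\{l,n\}$ attacks. This schedule achieves the bound for every $l$. Now apply (1). ∎

### B. Closed-form Solution

**Theorem 1** ([5, Theorem 1]). Let $1\le N\le T$, and suppose that

1. $c_1\le c_2\le\cdots\le c_T$;
2. $\displaystyle\sum_{i=1}^{N-1}\big(\overline\beta^{\,i}-\underline\beta^{\,i}\big)+\big(\alpha\overline\beta^{\,N-1}-\underline\beta^{\,N}\big)\sum_{i=0}^{T-N}\alpha^i\le0.$

Then jamming the last $N$ slots with power $\delta_*$ solves Problem 1 for the terminal error. The optimal value is
$$\mathrm{Tr}\Big[\sum_{i=0}^{N-1}(1-\beta_*)\beta_*^ih^i(\overline P)+\sum_{i=N}^{T-1}(1-\alpha)\alpha^{i-N}\beta_*^Nh^i(\overline P)+\alpha^{T-N}\beta_*^Nh^T(\overline P)\Big].$$

*Proof.* By (3),
$$M^T(N-1,\overline\beta)-M^T(N,\underline\beta)=\sum_{l=1}^{N-1}c_l\big(\overline\beta^{\,l}-\underline\beta^{\,l}\big)+\big(\alpha\overline\beta^{\,N-1}-\underline\beta^{\,N}\big)\sum_{l=N}^Tc_l\,\alpha^{l-N}.$$
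The coefficients of $c_l$ with $l<N$ are nonnegative. Condition 2) forces $\alpha\overline\beta^{\,N-1}\le\underline\beta^{\,N}$, so the coefficients with $l\ge N$ are nonpositive. By condition 1), replacing every $c_l$ by $c_N$ can only increase the right side. The result is $c_N\ge0$ times the left side of condition 2).

Hence (2) holds, and Lemmas 2 and 3 give the optimality. The stated value is (3) at $(N,\beta_*)$, with the terms in each $h^i(\overline P)$ collected. ∎

Replacing the $c_l$ by a single constant is the device used in [5, Proposition 1]. Because of Lemma 2, it is needed for only one number of attacks.

## IV. Optimal Static Attack for the Average Error

### A. Optimal Attack Schedule

A *centered block* of size $n$ is a set $[m+1,m+n]$ whose two gaps, $m$ and $s=T-n-m$, satisfy $|m-s|\le1$. The next lemma contains the scheduling theorem of [4]. Its first step, writing a convex sequence as a sum of hinge functions, is standard in the theory of convex orders [7].

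**Lemma 4.** Let $1\le l\le T$, $0\le n\le T$ and $\beta\in[\alpha,1]$. Among all sets $S$ of $n$ jammed slots, every centered block maximizes $W_l$.

*Proof.* A window containing $r$ jammed slots has weight
$$\beta^r\alpha^{l-r}=\alpha^l+\sum_{t=0}^{l-1}d_t\,(r-t)_+ .$$
Here $d_0=\alpha^{l-1}(\beta-\alpha)$ is the first difference of the left side at $r=0$, and $d_t=\beta^{t-1}\alpha^{l-t-1}(\beta-\alpha)^2$, $1\le t<l$, are its second differences. All $d_t$ are nonnegative. It therefore suffices to show that, for each $0\le t<l$, a centered block maximizes
$$U_t(S)=\sum_I\big(|S\cap I|-t\big)_+ .$$
This sum vanishes if $t\ge n$, so let $t<n$.

Write $S=\{u_1<\dots<u_n\}$. A window $I$ meets $S$ in consecutive terms of this list. Hence $(|S\cap I|-t)_+$ is the number of $j\le n-t$ with $[u_j,u_{j+t}]\subseteq I$. Since $u_{j+t}\ge u_j+t$, we get
$$U_t(S)\le\sum_{j=1}^{n-t}g(u_j), \tag{4}$$
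where $g(u)$ is the number of windows containing $[u,u+t]$. Equality holds when $S$ is a block.

For $1\le u\le T-t$, such a window may start at any slot from $\max\{1,u+t-l+1\}$ to $\min\{u,T-l+1\}$. Therefore
$$g(u)=\min\{u,\ T+1-t-u,\ l-t,\ T+1-l\}.$$
This is a nonincreasing function of the distance from $u$ to the midpoint of $[1,T-t]$. So the right side of (4) is largest when the distinct points $u_1,\dots,u_{n-t}$ are $n-t$ integers nearest to that midpoint.

For a centered block these points are $m+1,\dots,m+n-t$. They leave $m$ points of $[1,T-t]$ on the left and $s$ on the right, and $|m-s|\le1$. Thus a centered block maximizes the bound (4) and attains it. ∎

Let $W_l^*(n,\beta)$ be the value of $W_l$ at a centered block. Lemmas 1 and 4 show that every centered block attains
$$M^A(n,\beta)=\mathrm{Tr}\,\overline P+\frac1T\sum_{l=1}^Tc_l\,W_l^*(n,\beta). \tag{5}$$

### B. Closed-form Solution

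**Theorem 2.** Let $1\le N\le T$, and suppose that
$$W_l^*(N-1,\overline\beta)\le W_l^*(N,\underline\beta),\qquad l=1,\dots,T. \tag{6}$$
Then jamming a centered block of $N$ slots with power $\delta_*$ solves Problem 1 for the average error. The optimal value is (5) at $(N,\beta_*)$.

*Proof.* Since $c_l\ge0$, (5) and (6) give (2). Now apply Lemmas 2 and 4. ∎

### C. Comparison with Existing Results

We check that Theorem 2 contains [5, Theorem 2]. Let $\phi^1$ be a centered block of $n$ attacks with loss probability $\overline\beta$. Let $\phi^2$ be a centered block of $n+1$ attacks with loss probability $\underline\beta$. With $p_{j,k}=Pr(\tau_k=j)$, the quantity denoted $V_i(m,n,s,\overline\beta,\underline\beta)$ in [5] is
$$V_i(n)=\sum_{j=0}^i\sum_{k=1}^T\big[p_{j,k}(\phi^1)-p_{j,k}(\phi^2)\big].$$
Theorem 2 of [5] assumes the following three requirements, listed in Lemma 8 of that paper:

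- (a) $2\alpha\overline\beta^{\,N-1}\le\underline\beta^{\,N}$;
- (b) $V_i(\underline n)\ge0$ for $i=0,\dots,T-1$;
- (c) $V_i(N-1)\ge0$ for $i=0,\dots,T-1$.

Since $\sum_k Pr(\tau_k\le i)=T-W_{i+1}$, we have
$$V_i(n)=W^*_{i+1}(n+1,\underline\beta)-W^*_{i+1}(n,\overline\beta).$$
Thus (c) is exactly (6), and (a) and (b) can be dropped. The optimal power and schedule are those of [5]. So is the optimal error, because $J^A=\frac1T\sum_{k,i}p_{i,k}h^i(\overline P)$.

*Example 1.* Take $T=3$, $N=2$, $\alpha=0.4$, $\underline\beta=0.6$ and $\overline\beta=0.7$. Condition (6) compares the loss patterns $(0.4,0.7,0.4)$ and $(0.4,0.6,0.6)$. Their triples $(W_1,W_2,W_3)$ are $(1.5,\,0.56,\,0.112)$ and $(1.6,\,0.6,\,0.144)$, so Theorem 2 applies. Requirement (a) fails, since $0.56>0.36$. Hence (6) is strictly weaker than the conditions of [5].

Requirements (a) and (b) are used in [5] to show that each additional attack is profitable. Theorem 2 does not need this fact, but it too has a short proof, without (b).

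**Proposition 1.** Let $1\le N\le T$, and suppose that (a) and (c) hold. Then, for $0\le n<N$ and $1\le l\le T$,
$$W_l^*(n,\overline\beta)\le W_l^*(n+1,\underline\beta).$$
Consequently $M^A(n,\beta)\le M^A(n+1,\beta')$ for all $\beta,\beta'\in[\underline\beta,\overline\beta]$.

*Proof.* See the Appendix. ∎

## V. Conclusions

We have proved the two closed-form solutions of [5] for the constant-power attack problem from first principles. Both error indexes are nonnegative combinations of window weights, so the choice of power reduces to one comparison. The optimal schedule for the average error follows by counting the windows that contain a given interval. For that index, two of the three requirements of [5] are unnecessary.

## Appendix

The two cases below follow the sign pattern found in the proof of [5, Lemma 8]. A time-reversal argument also appears in [6].

*Proof of Proposition 1.* Fix $l$, and write $a=\overline\beta$, $b=\underline\beta$ and $D(n)=W_l^*(n+1,b)-W_l^*(n,a)$. Take the centered block $B=[m+1,m+n]$ with $m\le s$. Adding the slot $z=m+n+1$ gives a centered block of size $n+1$.

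*Case $l>n$.* Since $b\le a$, (a) implies $2\alpha a^r\le b^{r+1}$ for $0\le r<N$. Pass from $B$ with loss probability $a$ to $B\cup\{z\}$ with loss probability $b$. A window containing $z$ and $r$ slots of $B$ changes weight from $a^r\alpha^{l-r}$ to $b^{r+1}\alpha^{l-r-1}$, so its weight at least doubles. These windows therefore gain at least their total old weight.

The only windows that can lose weight are those that meet $B$ and miss $z$. They end in $B$ and, because $l>n$, contain slot $m$. The reflection $k\mapsto 2m+n+1-k$ preserves $B$ and sends $m$ to $z$. It also keeps these windows inside $[1,T]$, because $m\le s$. So it maps them injectively to windows containing $z$ with the same old weight. The gains cover the losses, and $D(n)\ge0$.

*Case $l\le n$.* For $l\le k<T$, a centered block of size $k+1$ is obtained from one of size $k$ in two steps. First insert a jammed slot into the block, which adds one window of weight $\beta^l$. Then delete the outermost slot of a longest gap, which removes one window of weight $\alpha^{t_k}\beta^{l-t_k}$, where $t_k=\min\{l,\lceil(T-k)/2\rceil\}$. Hence
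$$W_l^*(k+1,\beta)-W_l^*(k,\beta)=\beta^l\big[1-(\alpha/\beta)^{t_k}\big].$$
This increment is nondecreasing in $\beta>\alpha$ and nonincreasing in $k$. For $l\le k\le N-2$, the difference $D(k)-D(k+1)$ is the increment at $(k,a)$ minus the increment at $(k+1,b)$, so it is nonnegative. By (c),
$$D(n)\ge\dots\ge D(N-1)\ge0 .$$

The last assertion of the proposition follows from (5) and the monotonicity of $M^A$ in $\beta$. ∎
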